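# Shallow Networks and the Manifold-Index Model: one hidden layer sees dimension $2m-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Manifold-Index Model of Wu and Maggioni, the regression function is $F=f\circ\Pi_{\mathcal M}$ on a tube around an $m$-dimensional manifold $\mathcal M\subset\mathbb R^D$. We ask how many neurons a network with one hidden layer needs to approximate $F$. For a link of smoothness $s$, we show that $N$ sigmoidal neurons give uniform error $N^{-s/(2m-1)+\varepsilon}$, with constants independent of $D$. No choice of activation or weights improves the exponent $s/(2m-1)$, whereas two hidden layers attain $s/m$. For every smooth closed manifold, the exact exponent for sums of ridge functions is $s/(d-1)$, where $d\le 2m$ is the dimension of the union of its tangent spaces. Finally, $F$ has a dimension-free Barron norm of order $r$ when $s>r+m$, and this threshold is sharp.

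## 1. Introduction

Consider the approximation of a function $F$ on a subset of $\mathbb R^D$ by a sum of ridge functions,
$$G(x)=\sum_{k=1}^N g_k(\langle w_k,x\rangle),\qquad w_k\in\mathbb R^D,\quad g_k\in C(\mathbb R).$$
Denote the set of these sums by $\mathcal R_N$. It contains every *shallow network* with $N$ neurons $\sigma(\langle w,x\rangle-b)$ and continuous activation $\sigma$. For functions of smoothness $s$ on a ball, the worst-case error is of order $N^{-s/(D-1)}$ (Maiorov, 1999; Geuchen et al., 2024).

Two classical hypotheses remove $D$ from the exponent. One is that $F$ depends on $m$ linear coordinates. The other is that $F$ has a finite norm in the space of Barron (1993), and the first implies the second when $s>1+m/2$. We study what remains of these facts when the $m$ coordinates are curved.

### 1.1 The model and its tangential dimension

Let $\mathcal M\subset\mathbb R^D$ be a compact $m$-dimensional submanifold without boundary, scaled to have reach at least $1$. Fix $0<c<1$, and let $\Pi=\Pi_{\mathcal M}$ be the nearest-point projection on the tube $\mathcal M_c=\{x:\operatorname{dist}(x,\mathcal M)\le c\}$. Following Wu and Maggioni (2026b), we consider
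$$F=f\circ\Pi,\qquad f:\mathcal M\to\mathbb R^p.$$
They show that $F$ can be estimated at the $m$-dimensional rate. They also observe that the usual reason for an index model to be a Barron function fails once the index is curved. Their earlier paper concludes that the curve model typically lies outside Barron space (Wu and Maggioni, 2026a).

**Problem statement.** *What does curvature of the index cost a shallow network, in neurons and in Barron norm? Does the cost depend on $D$?*

The answer involves a third dimension besides $m$ and $D$. Write $\mathrm{II}$ for the second fundamental form.

**Definition 1.1.** The *tangential dimension* of $\mathcal M$ is
$$d=m+\max_{q\in\mathcal M,\ v\in T_q\mathcal M}\operatorname{rank}\mathrm{II}_q(v,\cdot).$$

This is the largest rank of the map $(q,v)\mapsto v$, whose image is the union of the linear spaces $T_q\mathcal M$. A compact manifold is not affine, so $m+1\le d\le\min\{2m,D\}$. Curves and hypersurfaces have $d=m+1$. A product of $m$ circles in $\mathbb R^{2m}$ has $d=2m$.

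### 1.2 Main result

**Theorem (informal).** *Let $f$ have smoothness $s$, and let $\varepsilon>0$. With constants independent of $D$ and $p$, a sigmoidal network with $N$ neurons approximates $F$ uniformly on the tube with error*
$$N^{-s/(2m-1)+\varepsilon}\quad\text{(one hidden layer)},\qquad N^{-s/m+\varepsilon}\quad\text{(two hidden layers)}.$$
*For each smooth $\mathcal M$, the optimal exponent for $\mathcal R_N$ is $s/(d-1)$, and the smoothness threshold for the Barron space of order $r$ is $r+d/2$.*

The first and last rows below are classical.

| Structure of $F$ | Exponent for $\mathcal R_N$ | Barron threshold |
|---|---|---|
| linear index | $s/(m-1)$ | $r+m/2$ |
| curve or hypersurface index | $s/m$ | $r+(m+1)/2$ |
| worst manifold index, any $D\ge2m$ | $s/(2m-1)$ | $r+m$ |
| none | $s/(D-1)$ | $r+D/2$ |

### 1.3 Contributions

(i) *Dimension-free shallow approximation.* The bounds hold on any tube of radius below the reach. At bounded diameter their constants are polynomial in the volume of $\mathcal M$. A version in $L^2$ holds for the ReLU.

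(ii) *The exact exponent for every smooth manifold.* The lower bound uses an explicit link and allows arbitrary activations and weights. It separates one hidden layer from two whenever $d>m+1$.

(iii) *Barron regularity.* The inclusion of index models in Barron space survives curvature, at a cost of at most $m/2$ additional derivatives.

(iv) *Regression.* For curves, least squares over shallow networks attains the minimax exponent up to $\varepsilon$.

### 1.4 Context and related work

**Functions of a projection.** The closest result is that of Cloninger and Klock (2021). For $s\le1$, they approximate $f\circ\Pi$ on a tube with exponent $s/m$ by ReLU networks whose depth grows with the accuracy. Shen et al. (2025) use transformers. We know of no earlier rate for shallow networks on this class beyond those for general functions of $D$ variables.

**Low-dimensional domains.** Rates governed by intrinsic dimension are known when the error is measured on a low-dimensional set (Shaham et al., 2018; Nagler and Langer, 2026). Mhaskar (2020) treats shallow networks and the extensions off a manifold that a kernel representation defines. Here the extension is prescribed by $\Pi$, and the task is to find a representation.

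**Lower bounds.** Maiorov's bound is a worst case over a Sobolev ball, and Konovalov et al. (2008) treat radial classes. Eldan and Shamir (2016) and Venturi et al. (2022) use the concentration of a ridge function's spectrum near a line. We combine that viewpoint with the annihilation of ridge functions by homogeneous polynomials, due to Vostrecov and Kreines (see Lin and Pinkus, 1993). Wu and Maggioni (2026b) note in a footnote that the Hessian of $F$ cannot be invertible when $D>2m$; our lower bound depends on its rank. That nonlinear substitutions damage Fourier integrability goes back to Beurling and Helson (1953).

**Tools.** We use Whitney's (1934) gluing of Taylor polynomials, the ridge integrals of Murata (1996) and Candès (1999), and the pseudopolar grid of Averbuch et al. (2008). We also use difference quotients in the weights (Leshno et al., 1993), Ehrenpreis's iterated convolutions, and randomization in the manner of Maurey (see Barron, 1993).

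### 1.5 Organization and notation

Section 2 explains the exponent $2m-1$, Section 3 states the results, and Section 4 discusses their limits. Appendix A proves the dimension-free bounds. Appendix B proves the statements involving $d$.

Vector norms are Euclidean. Membership in $C^\alpha$ means that the derivatives of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha+1-\lceil\alpha\rceil$. Thus $s=2$ means a Lipschitz differential. For scalar $F$ and $r\ge0$,
$$\|F\|_{\mathcal B^r}=\inf\Big\{\int(1+|\omega|)^r\,d|\nu|(\omega):\ F(x)=\int e^{i\langle\omega,x\rangle}d\nu(\omega)\text{ on }\mathcal M_c\Big\}.$$
Barron's original class corresponds to $r=1$.

## 2. The core idea: counting tangent directions

This section is informal.

### 2.1 Cells and directions

To reach accuracy $\Lambda^{-s}$, divide $\mathcal M$ into $\Lambda^m$ cells of width $1/\Lambda$. Above one cell, $F$ varies rapidly in $m$ tangential coordinates. To the required accuracy it also depends, slowly, on a bounded number of normal coordinates, given by the Taylor coefficients of $\mathcal M$. The remaining coordinates play no role, so $D$ disappears.

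A neuron is not localized along its own hyperplanes. Synthesizing a bump of width $1/\Lambda$ in $m$ variables, with cancellation out to distance one, therefore takes $\Lambda^{m-1}$ directions. The total is $\Lambda^m\cdot\Lambda^{m-1}$.

For a flat index all cells can share their directions. For a curved index the unit tangent vectors form a set of dimension $d-1$, and $\Lambda^{d-1}$ distinct directions are needed.

### 2.2 Separating the sheets of the tube

The normal space at a cell may meet the tube again far away, so each local piece needs a cutoff. A radial cutoff would reintroduce $D$. We use instead the differences $|x-a|^2-|x-a'|^2$, which are affine in $x$. Their exponentials separate the sheets approximately, and a Neumann series makes the separation exact.

## 3. Assumptions and main results

### 3.1 Assumptions

Fix $s>0$ and put $\beta=\max\{s,2\}$.

**(A1) Geometry.** The manifold lies in $B(0,R_0)$, has reach at least $1$, and has volume at most $V$, where $V\ge2$. Its graph charts $w\mapsto q+w+g(w)$, with $w\in T_q\mathcal M$, $|w|<1/5$ and $g(w)\perp T_q\mathcal M$, satisfy $\|g\|_{C^{\beta+1}}\le L_0$.

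**(A2) Link.** In every such chart, $\|f\|_{C^s}\le1$.

**(A3) Activation.** For some $n_0\ge0$, the derivative $\sigma^{(n_0)}$ is a Schwartz function with nonzero integral. Examples are the logistic function, $\tanh$, softplus, GELU and the Gaussian.

For $s=2$, (A1) and (A2) are the smoothness conditions of Wu and Maggioni (2026b), with the link normalized in units of the reach. No rank condition is needed.

**Conventions.** The constants $C$ may depend on $m,s,c,R_0,L_0,\sigma$ and on the exponents $\varepsilon,r,\kappa,k$ below. They never depend on $D,p,V$ or $N$. Subscripts mark further dependence. An *atom* is a smooth function $A$ on $\mathbb R^m\times\mathbb R^K$, supported in $B(0,C)$, with $\|A\|_{C^n}\le C_n$ for all $n$.

### 3.2 Results

**Proposition 3.1 (Step 1: atoms).** *There are $t_1\in[1/C,1/5)$ and $K$, bounded in terms of $m$ and $s$, with the following property. For each $q\in\mathcal M$ and scalar $f$ satisfying (A2), on $\{x\in\mathcal M_c:|\Pi x-q|\le t_1\}$ we have*
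$$F(x)=\sum_{j\ge0}2^{-js}\sum_{i\in I_j}A_{ji}\big(u_{ji}(x),y_{ji}(x)\big),\qquad |I_j|\le C2^{jm},$$
*with at most $2^m$ nonzero terms for each $j$. The $A_{ji}$ are atoms, linear in $f$. The maps $u_{ji},y_{ji}$ are affine and independent of $f$. On $\mathcal M_c$ they satisfy $|u_{ji}|\le C2^j$ and $|y_{ji}|\le C$, and $y_{ji}$ is $1$-Lipschitz. For $a\in\mathbb R^m$, the gradient of $\langle a,u_{ji}\rangle$ is a tangent vector of $\mathcal M$ with length comparable to $2^j|a|$.*

For $0<\kappa\le1$, $k\ge1$ and a countable sum $\chi(x)=\sum_\eta a_\eta e^{i\langle\eta,x\rangle}$, put
$$[\chi]=\sum_\eta|a_\eta|^\kappa(1+|\eta|)^k.$$

**Proposition 3.2 (Step 2: an exact cutoff).** *There is $t_2\in[1/C,t_1)$ such that, for each $q\in\mathcal M$, some real series $\chi_q$ with $[\chi_q]\le V^C$ satisfies, on $\mathcal M_c$,*
$$\chi_q(x)=1\ \text{ if }|\Pi x-q|\le t_2,\qquad \chi_q(x)=0\ \text{ if }|\Pi x-q|\ge t_1.$$

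**Proposition 3.3 (Step 3: neurons).** *Let $L\ge1$, $\rho\ge2$ and $1\le\lambda\le\rho^L$. There is a family of at most $C_L\lambda^{m-1}\rho^{C_1}$ neurons*
$$\sigma\big(\langle a,u\rangle+\langle b,(y,z)\rangle-\tau\big),\qquad |a|\le C\rho,\quad |b|\le\rho,\quad|\tau|\le\rho^3,$$
*where $C_1$ depends only on $m$ and $K$, with the following property. For every atom $A$, a linear combination of these neurons is within $C_L\rho^{-L}$ of $A(u,y)e^{iz}$ on $\{|u|\le\lambda,\ |y|\le\rho,\ |z|\le\rho\}$. Each coefficient is linear in $A$ and has modulus at most $C\rho|a|^m\lambda^{1-m}$.*

**Theorem 3.4 (Dimension-free approximation).** *Assume (A1)–(A3), and let $\varepsilon>0$ and $N\ge1$.*

*(a) Some shallow network $G$ with at most $N$ neurons satisfies*
$$\sup_{\mathcal M_c}|F-G|\le V^CN^{-s/(2m-1)+\varepsilon}.$$
*Its hidden layer does not depend on $f$, and its weights and biases have norm at most $N^C$.*

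*(b) Some network with two hidden layers, at most $N$ neurons and at most $N$ connections between the hidden layers has uniform error at most $V^CN^{-s/m+\varepsilon}$.*

*(c) Let $p=1$ and $s\le4m-2$. Let $X\in\mathcal M_c$ be a random vector such that $\langle e,X\rangle$ has density at most $K_X$ for every unit $e$, where $K_X\ge1$. Some shallow ReLU network $G$ with at most $N$ neurons satisfies*
$$\big(\mathbb E|F(X)-G(X)|^2\big)^{1/2}\le V^CK_X^{1/2}N^{-s/(2m-1)+\varepsilon}.$$

Taking $f(q)=q$ shows that the projection $\Pi$ itself has a dimension-free shallow approximation.

**Theorem 3.5 (The exact exponent).** *Let $\mathcal M$ be $C^\infty$ with tangential dimension $d$, and let $p=1$. Put*
$$\mathcal E_N=\sup_{\|f\|_{C^s}\le1}\ \inf_{G\in\mathcal R_N}\|f\circ\Pi-G\|,$$
*using either the uniform norm or the Lebesgue $L^2$ norm on $\mathcal M_c$. For every $\varepsilon>0$ there are $c_0,C_0>0$, depending on $\mathcal M,D,s,c,\varepsilon$, such that*
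$$c_0N^{-s/(d-1)}\le\mathcal E_N\le C_0N^{-s/(d-1)+\varepsilon}\qquad\text{for all }N\ge1.$$

A product of circles therefore shows that the exponent in Theorem 3.4(a) is optimal for every $D\ge2m$. Taking $X$ uniform on its tube does the same for (c).

**Theorem 3.6 (Barron regularity).** *Let $p=1$ and $r\ge0$.*

*(a) Under (A1) and (A2), if $s>r+m$ then $\|F\|_{\mathcal B^r}\le V^C$.*

*(b) Let $\mathcal M$ be $C^\infty$. If $s>r+d/2$, then $\|F\|_{\mathcal B^r}<\infty$ for every $f\in C^s$. If $s<r+d/2$, then $\|F\|_{\mathcal B^r}=\infty$ for some $f\in C^s$.*

**Corollary 3.7 (Regression).** *Assume (A1) and (A2), with $p=1$. Suppose we observe $n\ge D$ independent copies of $(X,F(X)+\zeta)$. Here $X$ has any law on $\mathcal M_c$, and $\zeta$ is centered, independent of $X$, and has sub-Gaussian norm at most $\sigma_\zeta$. Least squares over a finite set of clipped shallow logistic networks, chosen without knowledge of $\mathcal M$, gives*
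$$\mathbb E|\widehat F(X)-F(X)|^2\le(1+\sigma_\zeta^2)\,V^C\,(D/n)^{\frac{2s}{2s+2m-1}-\varepsilon}\log n.$$

For $m=1$ this is the minimax exponent of Stone (1982), up to $\varepsilon$.

### 3.3 How the results fit together

Propositions 3.1 and 3.2 give one expansion of $F$ on the whole tube. Summing Fourier norms in it proves Theorem 3.6(a). Applying Proposition 3.3 to its terms proves Theorem 3.4. The lower bounds do not use this expansion. They follow from the angular spread of the spectrum of an oscillating link.

## 4. Discussion

Wu and Maggioni show that the statistical difficulty of the model is governed by $m$. Its difficulty for one hidden layer is governed by $d$. For a product of circles in $\mathbb R^{2m}$, ridge sums approximate manifold-index functions no better than arbitrary functions of the same smoothness. Further ambient dimensions then cost nothing.

We have not removed the losses $N^\varepsilon$, treated the endpoint $s=r+d/2$, or proved the ReLU bound in the uniform norm. The exponent of $V$ depends on $R_0$. The networks are shown to exist, and we make no claim about training them. Finally, Theorem 3.5 bounds width and is not a statistical lower bound. For $m\ge2$, it is open whether very wide shallow networks with weight decay can attain the intrinsic rate.

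## Appendix A. Proofs of the dimension-free bounds

### A.1 Step 1: proof of Proposition 3.1

Move $q$ to the origin and write $x=(x_T,x_N)$ in tangent and normal coordinates. The chart point $(w,g(w))$ is critical for the squared distance to $x$ exactly when
$$x_T=\Xi(x_N,w):=w+Dg(w)^{\mathsf T}\big(g(w)-x_N\big).$$
As a function of $w$ with values in the affine maps of $x_N$, the map $\Xi$ is bounded in $C^\beta$. We have $\Xi(x_N,0)=0$. Moreover $I-\partial_w\Xi(x_N,0)$ is the shape operator $S_{x_N}$, whose norm is at most $|x_N|$ because the reach is at least $1$. Put $\varphi(w)=f(w,g(w))$.

**Gluing Taylor polynomials.** Take $\theta\in C_c^\infty((-1,1)^m)$ with $\sum_{i\in\mathbb Z^m}\theta(\cdot-i)=1$, and let $\delta_j=2^{-j}\delta_0$. For $h\in C^\alpha$ with values in a normed space, let $T_vh$ be its Taylor polynomial of degree $\lceil\alpha\rceil-1$ at $v$. Set
$$h_j(w)=\sum_i\theta(w/\delta_j-i)\,T_{\delta_ji}h(w).$$
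Near two centers at distance $O(\delta_j)$, the Taylor polynomials differ by $O(\delta_j^{\alpha-n})$ in their $n$-th derivatives. Subtracting $T_vh$ inside the sum gives
$$|\partial^n(h_l-T_vh)(w)|\le C_n\|h\|_{C^\alpha}\,\delta_j^{\alpha-n}\qquad\big(l\in\{j-1,j\},\ |w-v|_\infty\le2\delta_j,\ n\ge0\big).\tag{A.1}$$
We apply this to $\Xi$ with $\alpha=\beta$ and to $\varphi$ with $\alpha=s$. Write $\Xi_\infty=\Xi$.

**Approximate projections.** Fix $c<c'<c''<1$. Since $\beta\ge2$, (A.1) lets us choose small constants $r_0$ and $\delta_0$ so that
$$\|\partial_w\Xi_j-I\|\le c''\qquad(|w|\le r_0,\ |x_N|<c',\ 0\le j\le\infty).$$
Also $\Xi_j(x_N,0)=0$. Let $\Omega=\{|x_T|<(1-c'')r_0,\ |x_N|<c'\}$. For $x\in\Omega$, the contraction principle gives a unique solution $w_j(x)\in B(0,r_0)$ of $x_T=\Xi_j(x_N,w)$. It is smooth for finite $j$, and $|w_j-w_\infty|\le C\delta_j^\beta$. Decrease $\delta_0$ so that $|w_j-w_{j-1}|\le\delta_j$.

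Choose $t_1$ so that $\Omega'=\{|x_T|\le2t_1,\ |x_N|\le c+t_1\}$ lies in $\Omega$. If $x\in\mathcal M_c$ and $|\Pi x|\le t_1$, then $x\in\Omega'$ and $w_\infty(x)$ is the chart coordinate of $\Pi x$. At such points $F_j:=\varphi_j\circ w_j$ converges to $F$.

Let $\zeta$ be a smooth function of $(|x_T|,|x_N|)$, supported in $\Omega$ and equal to $1$ on $\Omega'$. With $F_{-1}=0$, at the same points we get $F=\sum_{j,i}a_{ji}$, where
$$a_{ji}=\zeta\cdot\theta(w_j/\delta_j-i)\,(F_j-F_{j-1}).$$
Level $j$ has at most $C2^{jm}$ terms, of which at most $2^m$ are nonzero at any point.

**Reduction to boundedly many variables.** Fix $j,i$ and put $\delta=\delta_j$. On the cube $|w-\delta i|_\infty\le2\delta$, the maps $\Xi_j$ and $\Xi_{j-1}$ involve boundedly many Taylor coefficients. They therefore depend on $x_N$ only through its orthogonal projection $y$ onto a subspace $W$, whose dimension $K$ is bounded in terms of $m$ and $s$.

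We claim that $a_{ji}(x_T,x_N)=a_{ji}(x_T,y)$ on $\Omega'$. Both points lie in $\Omega'$. If the factor $\theta$ is nonzero at either one, then $w_j$ and $w_{j-1}$ at that point lie in the cube. They then also solve the equations at the other point, and uniqueness proves the claim.

Put $u=(x_T-\Xi(x_N,\delta i))/\delta$. Since $\Xi=\Xi_j$ at the node $\delta i$, we may replace $x_N$ by $y$ in this formula. Define $A_{ji}(u,y)=2^{js}a_{ji}(x_T,y)$, which is linear in $f$. The gradient of $\langle a,u\rangle$ is $\delta^{-1}(a,Dg(\delta i)a)$, a tangent vector of the stated length.

**Derivative bounds.** Write $w_l=\delta i+\delta\omega_l$. Then $\omega_l(u,y)$ solves
$$u=\mathcal X_l(y,\omega):=\delta^{-1}\big[\Xi_l(y,\delta i+\delta\omega)-\Xi(y,\delta i)\big].$$
In the rest of this proof, each $O(\cdot)$ holds together with all derivatives in the rescaled variables. For $|\omega|_\infty\le2$, (A.1) gives $\mathcal X_l=O(1)$ and $\mathcal X_j-\mathcal X_{j-1}=O(\delta^{\beta-1})$. In particular $u$ is bounded on the support of $A_{ji}$. Implicit differentiation gives $\omega_l=O(1)$ there.

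Let $J$ be the mean of $\partial_\omega\mathcal X_j$ on the segment $[\omega_{j-1},\omega_j]$. Then $\|J-I\|\le c''$, and
$$\omega_j-\omega_{j-1}=J^{-1}(\mathcal X_{j-1}-\mathcal X_j)(y,\omega_{j-1})=O(\delta^{\beta-1}).$$
As functions of $\omega$, (A.1) also gives $\varphi_j-\varphi_{j-1}=O(\delta^s)$ and $\partial_\omega\varphi_{j-1}=O(\delta^{\min\{s,1\}})$. Hence
$$F_j-F_{j-1}=O\big(\delta^s+\delta^{\min\{s,1\}+\beta-1}\big)=O(\delta^s).$$
For $j=0$ we only need $F_0=O(1)$. Finally $\zeta=O(1)$, so $A_{ji}$ is an atom. ∎

### A.2 Step 2: proof of Proposition 3.2

The functional $[\cdot]$ is subadditive and submultiplicative, the series on which it is finite form a complete space, and $\sum|a_\eta|\le[\chi]^{1/\kappa}$.

Federer (1959, Theorem 4.8) gives $|\langle x-\Pi x,a-\Pi x\rangle|\le c|a-\Pi x|^2/2$ for $x\in\mathcal M_c$ and $a\in\mathcal M$. Thus
$$(1-c)|a-\Pi x|^2\le|x-a|^2-|x-\Pi x|^2\le(1+c)|a-\Pi x|^2.\tag{A.2}$$
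Choose $t_2<t_1$ with $(1-c)(t_1-t_2)^2\ge3t_2^2$.

Take a maximal $t_2$-separated subset of $\{a\in\mathcal M:|a-q|\ge t_1\}$. By volume comparison in the charts, it has at most $CV$ points, and each is within $t_1$ of at most $C$ others. It therefore splits into at most $C$ classes that are $t_1$-separated.

Fix one class $a_1,\dots,a_J$ and put $a_0=q$. Define
$$U_j=\{x\in\mathcal M_c:|\Pi x-a_j|\le t_2\},\qquad \ell_{ji}(x)=|x-a_i|^2-|x-a_j|^2.$$
Each $\ell_{ji}$ is affine with gradient of norm at most $4R_0$, and $|\ell_{ji}|\le B-1$ on $\mathcal M_c$ for a constant $B$. By (A.2), $\ell_{ji}\ge t_2^2$ on $U_j$ when $i\ne j$.

For $h\in C_c^\infty((-B,B))$, expand $h$ in a Fourier series. This shows that $h\circ\ell_{ji}$ agrees on $\mathcal M_c$ with a series satisfying $[\cdot]\le C\|h\|_{C^n}^\kappa$, where $n=\lceil(k+2)/\kappa\rceil$. Take $h(t)=e^{-\tau t}$ times a fixed cutoff, supported either in $(t_2^2/2,B)$ or in $(-B,B)$. We obtain real series $E_{ji}$ for $i\ne j$, and $G_i$, such that
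$$E_{ji}=e^{-\tau\ell_{ji}}\text{ on }U_j,\quad[E_{ji}]\le Ce^{-\tau/C},\qquad G_i=e^{-\tau\ell_{0i}}\text{ on }\mathcal M_c,\quad[G_i]\le Ce^{C\tau}.$$
Put $E_{jj}=0$, and choose $\tau=C\log V$ so that $\sum_{i,j}[E_{ji}]\le1/2$. The Neumann series $v=\sum_{n\ge0}(-E)^ne_0$ solves $(I+E)v=e_0$ and satisfies $\sum_i[v_i]\le2$.

Set $\chi=\sum_iG_iv_i$, so that $[\chi]\le V^C$. Since $\ell_{0i}=\ell_{0j}+\ell_{ji}$, we have $G_i=G_j(I+E)_{ji}$ on $U_j$. Hence $\chi=G_j\cdot(e_0)_j$ there. Thus $\chi=1$ on $U_0$ and $\chi=0$ on $U_1,\dots,U_J$. The product of these functions over the classes is the required $\chi_q$. ∎

### A.3 Step 3: proof of Proposition 3.3

Put $v=(y,z)$ and $H(u,v)=A(u,y)e^{iz}\zeta(z/\rho)$, where $\zeta\in C_c^\infty(\mathbb R)$ equals $1$ on $[-1,1]$. Then
$$|\partial^\alpha\widehat H(\xi,\eta)|\le C_{\alpha,n}\rho^{1+|\alpha|}(1+|\xi|+|\eta|)^{-n}.$$
By (A3), the distribution $\widehat\sigma$ is a smooth function away from $0$, and it has no zero on some set $0<|t|\le t_0$.

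**Frequency decomposition.** For $\xi\ne0$, write $1=\sum_{\mu\in2^{\mathbb Z}}\sum_{l=1}^m\phi_l(\xi/\mu)$, with $\phi_l$ smooth and supported in $\{|\xi|\le t_0,\ |\xi_l|\ge t_0/C\}$. The corresponding piece $H_{\mu l}$ of $H$ is bounded by $C_n\rho\min\{\mu^m,\mu^{-n}\}$. Keeping only $\rho^{-L-1}\le\mu\le\rho$ costs $C_L\rho^{-L}$ and leaves $C_L\log\rho$ pieces.

**A ridge integral.** Consider $l=1$; the other cases follow by permuting coordinates. Write $u=(u_1,u')$ and substitute $(\xi,\eta)=t(\mu,\mu a',b)$ in the inversion formula. This gives
$$H_{\mu1}(u,v)=\int\Gamma(t,a',b)\,e^{it\ell}\,dt\,da'\,db,\qquad\ell=\mu u_1+\mu\langle a',u'\rangle+\langle b,v\rangle,$$
where $\Gamma$ is a constant times $\mu^m|t|^{m+K}\phi_1(t,ta')\widehat H(t\mu,t\mu a',tb)$. On its support, $t_0/C\le|t|\le t_0$ and $|a'|\le C$.

Define $h(\tau,a',b)=\int\Gamma(t,a',b)\,\widehat\sigma(t)^{-1}e^{it\tau}dt$. The convolution theorem and integration by parts in $t$ give
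$$H_{\mu1}(u,v)=\int h(\tau,a',b)\,\sigma(\ell-\tau)\,d\tau\,da'\,db,\qquad|\partial^\alpha h|\le\frac{C_{\alpha,n}\,\mu^m\rho^{1+2|\alpha|}}{(1+|b|+|\tau|/\rho^2)^{n}}.$$

**Quadrature.** Replace the integral by a Riemann sum with mesh $\rho^{-3}$ in $\tau$ and $b$, and mesh $\lambda^{-1}\rho^{-3}$ in $a'$. Every derivative of $\sigma$ is $O((1+|t|)^{n_0})$, so the integrand has $L^1$ norm at most $C\rho^{m+3}(\lambda\rho^2)^{n_0}$. Each derivative in $\tau$ or $b$ multiplies this bound by $O(\rho^2)$. Each derivative in $a'$ multiplies it by $O(\lambda\rho^2)$.

By Poisson summation, the quadrature error is at most $C_n\rho^{m+3-n}(\lambda\rho^2)^{n_0}$ for every large $n$. The same bound covers the terms with $|b|>\rho$ or $|\tau|>\rho^3$, which we discard. Since $\lambda\le\rho^L$, a large $n$ makes the total error at most $C_L\rho^{-L}$.

Each piece retains at most $C\rho^{6+4(K+1)}(\lambda\rho^3)^{m-1}$ neurons. They have $a=\mu(1,a')$, and their coefficients are at most $C\rho\mu^m\lambda^{1-m}$. ∎

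### A.4 Proof of Theorem 3.4

It suffices to treat scalar $f$. In (a) and (b) the hidden layers will not depend on $f$, and the output weights will be linear in $f$. The vector case follows by applying the scalar bounds to $\langle e,f\rangle$ for unit $e\in\mathbb R^p$.

Take a partition of unity $(\psi_q)$ on $\mathcal M$ with at most $CV$ members, where $\psi_q$ is supported in $B(q,t_2)$ and $\|\psi_q\|_{C^s}\le C$. Apply Proposition 3.1 to each $\psi_qf$. By Proposition 3.2, on all of $\mathcal M_c$,
$$F=\sum_q\sum_{j\ge0}2^{-js}\sum_{i\in I_j}\chi_q\,A_{qji}(u_{qji},y_{qji}).\tag{A.3}$$
The terms with $2^j>\Lambda$ contribute at most $V^C\Lambda^{-s}$, because the bounded overlap holds wherever $\chi_q\ne0$. At most $CV\Lambda^m$ terms remain.

Put $\rho=\Lambda^{\varepsilon_1}$, with $\varepsilon_1$ small in terms of $\varepsilon$. Below, $\rho^{O(1)}$ denotes a power whose exponent does not depend on $\varepsilon_1$. We may assume that $\Lambda$ exceeds any fixed power of $V$. Indeed, for $N\le V^C$ the zero network satisfies the theorem with a larger constant.

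**(a)** Use Proposition 3.2 with $k=1$ and $\kappa=\varepsilon_1/(4s+4m)\le1/2$. Keep the modes of $\chi_q$ with $|a_\eta|\ge\Lambda^{-2(s+m)}$. The discarded coefficients have total modulus at most $V^C\Lambda^{-s-m}$. The kept modes satisfy
$$\sum(1+|\eta|)\le V^C\rho^{1/2}\le\rho/(R_0+1).$$
Hence there are at most $\rho$ of them, and $z=\langle\eta,x\rangle$ satisfies $|z|\le\rho$ on the tube.

Apply Proposition 3.3 to each product of an atom and a kept mode, with $\lambda=C2^j$ and $L=(s+m)/\varepsilon_1$, and take real parts. The total error is at most $V^C\Lambda^{-s}$. Level $j$ uses at most $CV2^{j(2m-1)}\rho^{O(1)}$ neurons, so the network has at most $CV\Lambda^{2m-1}\rho^{O(1)}$. Taking $\Lambda$ as large as $N$ allows gives the error bound.

For later use, a neuron of level $j$ has input weight $w$ and output weight $\gamma$ with
$$w=\nabla\langle a,u_{qji}\rangle+O(\rho^2),\qquad|\gamma|\le V^C\rho|a|^m2^{j(1-m-s)},\qquad|a|\le C\rho.\tag{A.4}$$
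These weights and the biases are at most $N^C$.

**(b)** Choose $\zeta_0,\zeta_1\in C_c^\infty(\mathbb R)$ with $\zeta_0=1$ on $[-C,C]$ and $\zeta_1=1$ on the support of $\zeta_0$. For each atom,
$$\chi_qA(u,y)=\chi_q\prod_{l=1}^m\zeta_0(u_l)\cdot A\big((u_l\zeta_1(u_l))_{l\le m},\,y\big).$$
Up to a factor $V^C$, the right side is an atom evaluated at $2m+K+1$ bounded inputs: $\zeta_0(u_l)$, $u_l\zeta_1(u_l)$, $y_l$ and $\chi_q/V^C$.

Proposition 3.3 holds in every dimension, and in dimension one its neuron count does not involve $\lambda$. It approximates each input to accuracy $V^C\Lambda^{-s-m}$ with $C\rho^{O(1)}$ neurons. For $\chi_q$, apply it to the kept modes with $u=0$. With $\lambda=C$, it also approximates the outer atom by $C\rho^{O(1)}$ neurons, which form the second layer.

The outer atom is Lipschitz, so these errors add. Summing over the remaining terms of (A.3) gives error $V^C\Lambda^{-s}$ with $CV\Lambda^m\rho^{O(1)}$ neurons and connections.

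**(c)** Apply (a) with a real Schwartz activation $\sigma$ such that $\widehat\sigma$ is supported in $[-1,1]$ and $\widehat\sigma(0)\ne0$. For $0<h\le1$, define $\sigma_h$ by
$$\widehat\sigma_h(t)=\widehat\sigma(t)\Big(\frac{ht/2}{\sin(ht/2)}\Big)^2.$$
These functions are Schwartz, uniformly in $h$. Let $\tilde\sigma$ interpolate $\sigma_h$ linearly on the grid $h(\mathbb Z+U)$, with $U$ uniform on $[0,1]$. Averaging over $U$ convolves $\sigma_h$ with the normalized hat function. Therefore
$$\mathbb E_U\tilde\sigma=\sigma,\qquad|\tilde\sigma(t)-\sigma(t)|\le Ch^2(1+|t|)^{-1}.$$
Replace each neuron of level $j$ by an independent copy of $\tilde\sigma$ with $h_j=(2^j/\Lambda)^{s/2}$. The errors are independent and centered, so their mean squares add. By the density bound, one neuron contributes at most $CK_Xh_j^4\gamma^2/(1+|w|)$.

By (A.4), $1+|w|\ge2^j|a|/(C\rho^2)$, and hence
$$\frac{\gamma^2}{1+|w|}\le V^C\rho^{O(1)}2^{j(1-2m-2s)}.$$
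Each level therefore contributes at most $V^CK_X\rho^{O(1)}\Lambda^{-2s}$. There are $O(\log\Lambda)$ levels, and some realization has squared error at most the expected total.

Set the nodal values outside $[-\rho,\rho]$ to zero. This changes each $\tilde\sigma$ by at most $C_n\rho^{-n}$, which is negligible for large $n$. What remains is a sum of $C\rho/h_j$ ReLUs. Since $s/2\le2m-1$, their total number is at most
$$CV\rho^{O(1)}\sum_{2^j\le\Lambda}2^{j(2m-1)}(\Lambda/2^j)^{s/2}\le CV\rho^{O(1)}\Lambda^{2m-1}.\qquad∎$$

### A.5 Proofs of Theorem 3.6(a) and Corollary 3.7

Fourier inversion in $(u,y)$ gives $\|A_{qji}(u_{qji},y_{qji})\|_{\mathcal B^r}\le C2^{jr}$. With $\kappa=1$ and $k\ge r$, Proposition 3.2 gives $\|\chi_q\|_{\mathcal B^r}\le V^C$. The norm is submultiplicative, so (A.3) yields
$$\|F\|_{\mathcal B^r}\le V^C\sum_j2^{j(m+r-s)}.$$
This proves Theorem 3.6(a).

For the corollary we use the standard oracle inequality for least squares, as stated in Wu and Maggioni (2026b, Appendix C.2). If a finite class $\mathcal G$ of functions bounded by $1$ contains one within $\delta$ of $F$ on the tube, the risk is at most
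$$C\big[\delta^2+(1+\sigma_\zeta^2)(1+\log|\mathcal G|)/n\big].$$
Consider the logistic networks with $N\le n$ neurons and parameters bounded by $N^C$, clipped to $[-1,1]$. Discretizing the parameters gives a uniform $1/n$-net $\mathcal G$ on $B(0,R_0+1)$ with $\log|\mathcal G|\le CND\log n$. Now apply Theorem 3.4(a) with $N=\lceil(n/D)^{(2m-1)/(2s+2m-1)}\rceil$. ∎

## Appendix B. The exact exponent and the Barron threshold

In this appendix $\mathcal M$ is $C^\infty$, and constants may depend on $\mathcal M$ and $D$. Fourier transforms are unitary.

### B.1 An inequality for sums of ridge functions

**Lemma B.1.** *Let $G$ be a sum of $N$ continuous complex ridge functions on $\mathbb R^d$, where $d\ge2$. Let $k\ge1$ be an integer and put $n_k=\binom{k+d-1}{d-1}$. There is a set $\mathcal Z\subset\mathbb S^{d-1}$ of normalized measure at most $2N/n_k$ with the following property. If $B$ is a ball and $U\in L^2$ is supported at distance at least $2\delta$ from its complement, then*
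$$\|U-G\|_{L^2(B)}^2\ge\frac14\int_{|\omega|\ge C_dk/\delta,\ \ \omega/|\omega|\notin\mathcal Z}|\widehat U(\omega)|^2\,d\omega.$$

*Proof.* Give the real homogeneous polynomials of degree $k$ the inner product of normalized measure on the sphere. By rotation invariance, the squares of any orthonormal basis sum to $n_k$ on the sphere.

The polynomials that vanish at the $N$ directions of $G$ have an orthonormal basis $P_1,\dots,P_J$ with $J\ge n_k-N$. Thus $\Theta=n_k^{-1}\sum_{j\le J}P_j^2$ is at most $1$ on the sphere and has mean at least $1-N/n_k$. By Markov's inequality, $\mathcal Z=\{\Theta<1/2\}$ has the stated measure. Also $P_j(\partial)G=0$ as a distribution, because $P_j(\partial)[g(\langle w,x\rangle)]=P_j(w)g^{(k)}(\langle w,x\rangle)$.

Let $\gamma(|\omega|)$ be the multiplier of convolution with a fixed nonzero smooth radial function supported in the unit ball. Put
$$h(\tau)=|\tau\gamma(\tau)|,\qquad Z_k=\int_0^\infty h(\tau)^{2k}\,\frac{d\tau}\tau.$$
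We have $h\ge h_0>0$ on some interval, and $h(\tau)\le h_0/\tau$ for large $\tau$. Hence there is $C_d$ such that, for every $k$, the range $\tau\ge C_d$ contributes at most $Z_k/2$.

For $0<t<\delta/k$, let $T_{j,t}$ be the operator with multiplier $(n_kZ_k)^{-1/2}P_j(t\omega)\gamma(t|\omega|)^k$. Its kernel is smooth and supported in $B(0,\delta)$, and $T_{j,t}G=0$. For $\psi\in L^2$, Plancherel's theorem gives
$$\sum_j\int_0^{\delta/k}\|T_{j,t}\psi\|_2^2\,\frac{dt}t=\int\mathfrak m\,|\widehat\psi|^2,\qquad\mathfrak m(\omega)=\frac{\Theta(\omega/|\omega|)}{Z_k}\int_0^{\delta|\omega|/k}h(\tau)^{2k}\frac{d\tau}\tau.$$
Here $\mathfrak m\le1$ everywhere, and $\mathfrak m\ge1/4$ on the region in the statement.

The function $T_{j,t}U$ is supported at distance at least $\delta$ from the complement of $B$. At such points it equals $T_{j,t}[\mathbf 1_B(U-G)]$. Therefore $\int\mathfrak m|\widehat U|^2\le\|\mathbf 1_B(U-G)\|_2^2$. ∎

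### B.2 Proof of the lower bounds

**An oscillating link.** Choose $q$ and a unit vector $v$ attaining the maximum in Definition 1.1. Use the coordinates of Appendix A.1. Let $\phi\in C^\infty(\mathcal M)$ equal $\langle v,w\rangle+|w|^2/2$ near $q$, and put $\Phi=\phi\circ\Pi$. The equation $x_T=\Xi(x_N,w)$ gives $w=x_T+S_{x_N}x_T+O(|x|^3)$. Thus
$$\Phi(x)=\langle v,x_T\rangle+\tfrac12|x_T|^2+\langle\mathrm{II}_q(v,x_T),x_N\rangle+O(|x|^3).$$
Let $E=T_q\mathcal M\oplus\operatorname{Ran}\mathrm{II}_q(v,\cdot)$, which has dimension $d$. On $E$, the Hessian of $\Phi$ at $0$ is
$$\begin{pmatrix}I&Q^{\mathsf T}\\Q&0\end{pmatrix},\qquad Q=\mathrm{II}_q(v,\cdot).$$
It is invertible because $Q$ maps onto the second summand. The gradient at $0$ is $v\ne0$. Both properties persist on a small ball $B\subset E$ inside the tube, and uniformly on its translates by small vectors of $E^\perp$.

Fix a nonnegative $\psi\in C_c^\infty(B)$ with $\|1-\psi\|_{L^2(B)}\le\|\psi\|_2/8$. Let $2\delta$ be the distance from its support to the complement of $B$. On any of the translates, put $U=\psi e^{i\lambda\Phi}$. Stationary phase and integration by parts (Stein, 1993, Chapter VIII) give, for $\lambda\ge1$,
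$$|\widehat U(\omega)|\le\begin{cases}C\lambda^{-d/2},&\lambda/C_*\le|\omega|\le C_*\lambda,\\ C_n(\lambda+|\omega|)^{-n},&\text{otherwise.}\end{cases}\tag{B.1}$$

**Theorem 3.5.** Let $G_1,G_2\in\mathcal R_N$. On each translate, $G=G_1+iG_2$ is a sum of $2N$ ridge functions. Apply Lemma B.1 with $k=\lfloor\delta\lambda/(C_*C_d)\rfloor$. By (B.1), the frequencies excluded there carry at most $C/\lambda+CN\lambda^{1-d}$ of $\int|\widehat U|^2=\|\psi\|_2^2$.

Take $\lambda=C'N^{1/(d-1)}$ with $C'$ large. Then $\|U-G\|_{L^2(B)}\ge\|\psi\|_2/4$, and so
$$\|e^{i\lambda\Phi}-G\|_{L^2(B)}\ge\|\psi\|_2/8.$$
Integrate the square over the translates. It follows that one of $\cos\lambda\Phi$ and $\sin\lambda\Phi$ has distance at least $1/C$ from $\mathcal R_N$ in $L^2(\mathcal M_c)$. The corresponding link has $C^s$ norm at most $C\lambda^s$. Hence $\mathcal E_N\ge\lambda^{-s}/C$ in both norms.

**Theorem 3.6(b).** Let $\nu$ represent $e^{i\lambda\Phi}$ on the tube, and let $\omega_E$ be the projection of $\omega$ onto $E$. By (B.1),
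$$\int_B\psi=\int_Be^{i\lambda\Phi}\,\overline U\le C\int|\widehat U(\omega_E)|\,d|\nu|(\omega)\le C\lambda^{-r-d/2}\int(1+|\omega|)^r\,d|\nu|(\omega).$$
Thus $\|e^{i\lambda\Phi}\|_{\mathcal B^r}\ge\lambda^{r+d/2}/C$. Suppose every $f\in C^s$ had $f\circ\Pi$ in the Banach space $\mathcal B^r$. The closed graph theorem would bound the same norm by $C\lambda^s$, which forces $s\ge r+d/2$. ∎

### B.3 Proof of the upper bounds

Let $\Sigma\subset\mathbb S^{D-1}$ be the set of unit tangent vectors of $\mathcal M$. It is the image of the unit tangent bundle under $(q,v)\mapsto v$. This map has rank $m-1+\operatorname{rank}\mathrm{II}_q(v,\cdot)\le d-1$.

We use the quantitative Sard theorem of Yomdin (1983). For a $C^k$ map on a compact $n$-manifold, the image of the points of rank at most $\nu$ has upper box dimension at most $\nu+(n-\nu)/k$. Hence, with $\rho=\Lambda^{\varepsilon_1}$, the set $\Sigma$ has a $1/\Lambda$-net $\Sigma_\Lambda$ of at most $C\Lambda^{d-1}\rho$ points.

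**Theorem 3.5.** Start from the network of Appendix A.4(a), whose error is $C\Lambda^{-s}$. By (A.4) and Proposition 3.1, each neuron has the form
$$\sigma\big(t\langle v,x\rangle-b+\langle\eta,x\rangle\big),\qquad v\in\Sigma_\Lambda,\quad|\eta|\le C\rho^2.$$
Interpolate it in the variable $\langle\eta,x\rangle\in[-C\rho^2,C\rho^2]$ at $\lceil\rho^3\rceil$ Chebyshev nodes. The derivatives of $\sigma$ of order $n\ge n_0$ are bounded, so Jackson's theorem bounds the error by $C_n\rho^{-n}\log\rho$. The output weights have total modulus at most $\Lambda^C$. For large $n$, it follows that $F$ is within $C\Lambda^{-s}$ of
$$\sum_{v\in\Sigma_\Lambda}\ \sum_{|\alpha|\le\rho^3}g_{v\alpha}(\langle v,x\rangle)\,x^\alpha,$$
with continuous $g_{v\alpha}$.

If $\tilde g^{(|\alpha|)}=g$, then $g(\langle v,x\rangle)x^\alpha=\partial_v^\alpha\,\tilde g(\langle v,x\rangle)$. This is a uniform limit of difference quotients in $v$, each a sum of at most $(1+\rho^3)^D$ ridge functions. The displayed function is therefore in the closure of $\mathcal R_N$ for some $N\le C\Lambda^{d-1}\rho^{1+6D}$. Taking $\varepsilon_1$ small proves the upper bound.

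**Theorem 3.6(b).** In Appendix A.1, take $W$ to be the whole normal space. Then
$$H_j=\sum_iA_{qji}(u_{qji},y_{qji})$$
is uniformly bounded and supported in a fixed ball of $\mathbb R^D$. Put $\Lambda=2^j$. Let $\mathcal T_j$ be the set of frequencies within $C\rho$ of a tangent vector of length at most $C\rho\Lambda$. Covering it by cylinders around the directions in $\Sigma_\Lambda$ shows that its volume is at most $C\Lambda^d\rho^{D+1}$.

The atoms have rapidly decreasing Fourier transforms. Hence the integral of $(1+|\omega|)^r|\widehat H_j|$ outside $\mathcal T_j$ is at most $C_n\Lambda^{m+r}\rho^{-n}$. Inside $\mathcal T_j$, Cauchy–Schwarz and Plancherel bound it by $C\Lambda^{r+d/2}\rho^{O(1)}$. By (A.3),
$$\|F\|_{\mathcal B^r}\le C\sum_j2^{j(r+d/2-s+O(\varepsilon_1))},$$
which is finite when $s>r+d/2$ and $\varepsilon_1$ is small. ∎
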